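\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pcoh}{p_{s}^{\text{coh}}}
\allowdisplaybreaks

\begin{document}

\title{Coherent Quantum Channel Discrimination\\via the Diamond Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Wilde's theorem that a quantum superchannel cannot raise the success probability of coherently discriminating two finite-dimensional channels. I show that this probability is one quarter of the squared diamond norm of the map that places the outputs of the two channels side by side. The theorem then follows because channels contract the trace norm, and no strategy for the prover has to be constructed. The same formula shows that the success probability minus one half is not a metric, which answers a question of Wilde.
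\end{abstract}

\section{Introduction}

The diamond norm is the standard tool for comparing quantum channels \cite{Kit97,Wat18}. For an arbitrary linear map $\mathcal{L}$ with input system $A$, it is given by
\begin{equation}
\Vert\mathcal{L}\Vert_{\diamond}:=\sup_{R,\ \Vert X_{RA}\Vert_{1}\leq1}\Vert\mathcal{L}(X_{RA})\Vert_{1},
\label{eq:diamond}
\end{equation}
where $\Vert\cdot\Vert_{1}$ is the trace norm and $X_{RA}$ need not be Hermitian. Throughout, all systems are finite-dimensional, and identity operators and identity maps are left implicit.

In conventional discrimination of two equally likely channels $\mathcal{N}^{0}_{A\to B}$ and $\mathcal{N}^{1}_{A\to B}$, the best success probability is $\frac12+\frac14\Vert\mathcal{N}^{0}-\mathcal{N}^{1}\Vert_{\diamond}$. It is easy to see from this formula that common pre- and post-processing cannot help, since channels contract the trace norm (see \cite{Gour19} and \cite[Appendix~C]{TWH20}).

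Wilde \cite{Wil20} introduced a version of the task in which the channels are applied in superposition and a prover tries to produce a Bell state. His main theorem is that its optimal success probability $\pcoh$ is likewise non-increasing under superchannels. He gave two proofs, and I know of no others. The first rewrites $\pcoh$ as an optimization over pairs of operators obeying $\sum_{i}P^{i\dag}P^{i}=I$. The adjoint of the post-processing channel need not preserve this constraint, so an admissible pair is built by extending that channel to a unitary and removing a projection. The second proof extends both processing channels to unitaries, removes two projections, and identifies what remains as a strategy for the original channels. In each case, most of the work goes into converting a strategy for one game into a strategy for another.

Here I avoid that conversion by maximizing over the prover's unitary exactly, before any superchannel appears. Define the \emph{row map} of the two channels by
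\begin{equation}
\mathcal{L}_{A\to BF}(X):=\sum_{i\in\{0,1\}}\mathcal{N}^{i}(X)\otimes|0\rangle\langle i|_{F},
\label{eq:row}
\end{equation}
where $F$ is a qubit. As a block matrix, its output consists of the row $[\,\mathcal{N}^{0}(X)\ \ \mathcal{N}^{1}(X)\,]$ above a row of zeros. A single trace identity gives $\pcoh=\frac14\Vert\mathcal{L}\Vert_{\diamond}^{2}$, and then the argument from the conventional setting applies unchanged.

The idea of expressing the value of a three-message quantum interactive proof through a diamond norm is due to Kitaev and Watrous \cite{KW00}. The formula above is an instance of their characterization, although I prove it directly. The observation made here is that, for Wilde's game, the resulting map is linear in the pair $(\mathcal{N}^{0},\mathcal{N}^{1})$, so that a superchannel acts on it by composition.

\section{Coherent Quantum Channel Discrimination}

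Let us recall the game from \cite{Wil20}. Fix isometries $U^{i}_{A\to BE}$ such that $\mathcal{N}^{i}(X)=\Tr_{E}[U^{i}XU^{i\dag}]$. The prover chooses a unit vector $|\psi\rangle_{RA}$ and hands over $A$. The verifier applies $U^{i}$, controlled on a qubit $R_{1}$ in the state $|+\rangle$, and returns $B$. The prover applies a unitary $V_{RBF}$, with $F$ starting in $|0\rangle$, and hands over $BF$. The verifier runs the controlled operation backward. The prover wins if the verifier's ancilla is found in its initial state and $R_{1}F$ is found in $|\Phi\rangle:=(|00\rangle+|11\rangle)/\sqrt{2}$.

Reversing the operation and testing the ancilla amounts to applying $U^{i\dag}$ in branch $i$. Since $\langle\Phi|_{R_{1}F}|i\rangle_{R_{1}}=\langle i|_{F}/\sqrt{2}$, the optimal success probability, defined in \cite[Eqs.~(17)--(18)]{Wil20}, is
\begin{multline}
\pcoh(\mathcal{N}^{0},\mathcal{N}^{1})=\\
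\frac14\sup_{R,\psi,V}\bigg\Vert\sum_{i\in\{0,1\}}\langle i|_{F}U^{i\dag}VU^{i}|\psi\rangle_{RA}|0\rangle_{F}\bigg\Vert_{2}^{2}.
\label{eq:def}
\end{multline}

In \cite{Wil20}, the prover also has a private ancilla $E'$, which I have counted as part of $R$. The value is the same if one keeps $E'$ separate and requires the reference system to have dimension $|A|$. Indeed, by the Schmidt decomposition, any $|\psi\rangle_{RA}|0\rangle_{R'}$ with $|R'|=|A|$ is obtained from some $|\psi'\rangle_{R'A}|0\rangle_{R}$ by a unitary on $RR'$. This unitary can be absorbed into $V$, with $R$ then serving as $E'$.

\section{Example}
\label{sec:example}

To illustrate the formula $\pcoh=\frac14\Vert\mathcal{L}\Vert_{\diamond}^{2}$ (Proposition~\ref{prop:row} below), suppose that $\mathcal{N}^{i}$ discards its input and prepares a state $\omega_{i}$. Then $\mathcal{L}(X_{RA})=\Tr_{A}[X_{RA}]\otimes L$, where $L:=\sum_{i}\omega_{i}\otimes|0\rangle\langle i|$. Hence $\Vert\mathcal{L}\Vert_{\diamond}=\Vert L\Vert_{1}=\Tr\sqrt{LL^{\dag}}$, and
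\begin{equation}
\pcoh(\mathcal{N}^{0},\mathcal{N}^{1})=\frac14\left(\Tr\sqrt{\omega_{0}^{2}+\omega_{1}^{2}}\right)^{2}.
\label{eq:states}
\end{equation}
This is the square of the quantity in Tyson's generalized Holevo--Curlander bounds for state discrimination \cite[Theorem~15]{Tys10}, taken with equal priors.

Wilde asked whether $\pcoh-1/2$ is a metric on channels \cite[Section~VI]{Wil20}. By \eqref{eq:states}, it equals $1/2$ for the qubit states $|0\rangle\langle0|$ and $|1\rangle\langle1|$, and it equals $(\sqrt5-1)/8$ for either of them paired with $I/2$. Since $2(\sqrt5-1)/8<1/2$, the triangle inequality fails.

\section{Results}

The two statements below are proved in Appendices~\ref{app:row} and~\ref{app:main}.

\subsection{Expression as a diamond norm}

\begin{proposition}
\label{prop:row}
Any two quantum channels $\mathcal{N}^{0}_{A\to B}$ and $\mathcal{N}^{1}_{A\to B}$, with row map $\mathcal{L}$ as in \eqref{eq:row}, satisfy
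\begin{equation}
\pcoh(\mathcal{N}^{0},\mathcal{N}^{1})=\tfrac14\Vert\mathcal{L}\Vert_{\diamond}^{2}.
\label{eq:formula}
\end{equation}
\end{proposition}

The reason is that each winning amplitude is linear in $V$, and the largest modulus of a linear function of a unitary is a trace norm.

\subsection{Non-increase under a superchannel}

A superchannel $\Theta_{(A\to B)\to(C\to D)}$ is a linear transformation of maps that preserves complete positivity and trace preservation, also when applied to part of a bipartite map. Equivalently \cite[Theorem~1]{CDP08}, there are a memory system $M$ and channels $\mathcal{E}$ and $\mathcal{D}$ such that, for every channel $\mathcal{N}$,
\begin{equation}
\Theta(\mathcal{N})=\mathcal{D}_{BM\to D}\circ\mathcal{N}_{A\to B}\circ\mathcal{E}_{C\to AM}.
\label{eq:realization}
\end{equation}
Both proofs in \cite{Wil20} rely on this form as well.

\begin{theorem}[Wilde]
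\label{thm:main}
For all quantum channels $\mathcal{N}^{0}_{A\to B}$ and $\mathcal{N}^{1}_{A\to B}$ and every superchannel $\Theta_{(A\to B)\to(C\to D)}$,
\begin{equation}
\pcoh(\Theta(\mathcal{N}^{0}),\Theta(\mathcal{N}^{1}))\leq\pcoh(\mathcal{N}^{0},\mathcal{N}^{1}).
\label{eq:main}
\end{equation}
\end{theorem}

In brief, the processed pair has row map $\mathcal{D}\circ\mathcal{L}\circ\mathcal{E}$, and composing with channels cannot increase a diamond norm. Appendix~\ref{app:axioms}, which this proof does not use, shows that even \eqref{eq:realization} can be dispensed with.

\section{Conclusion}

Conventional and coherent channel discrimination are governed by the same norm, evaluated on the difference of the channels in one case and on their row map in the other. I have shown that they are therefore monotone under superchannels for the same elementary reason. The example in Section~\ref{sec:example} rules out $\pcoh-1/2$ as a metric, but it does not decide whether the square root of this quantity is one.

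\appendices

\section{Proof of Proposition~\ref{prop:row}}
\label{app:row}

The singular value decomposition gives two standard facts. First, for a square matrix $Y$,
\begin{equation}
\Vert Y\Vert_{1}=\max_{V\text{ unitary}}|\Tr[VY]|.
\label{eq:duality}
\end{equation}
Second, the unit ball of the trace norm is the convex hull of the operators $|\psi\rangle\langle\varphi|$ formed from unit vectors, so these inputs suffice in \eqref{eq:diamond}.

Let $|\psi\rangle_{RA}$ and $|\varphi\rangle_{RA}$ be unit vectors. Because $V_{RBF}$ does not act on $E$,
\begin{align}
&\langle\varphi|\sum_{i}\langle i|_{F}U^{i\dag}VU^{i}|\psi\rangle|0\rangle_{F}\nonumber\\
&\qquad=\sum_{i}\Tr\!\left[V\left(U^{i}|\psi\rangle\langle\varphi|U^{i\dag}\otimes|0\rangle\langle i|_{F}\right)\right]\nonumber\\
&\qquad=\Tr\!\left[V\mathcal{L}(|\psi\rangle\langle\varphi|)\right].
\end{align}
Take the modulus and then the supremum over $R$, $\psi$, $\varphi$, and $V$. The first line becomes $2\sqrt{\pcoh(\mathcal{N}^{0},\mathcal{N}^{1})}$ by \eqref{eq:def}, and the last becomes $\Vert\mathcal{L}\Vert_{\diamond}$ by the two facts above. This proves \eqref{eq:formula}.

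\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Recall that a channel $\mathcal{M}(\cdot)=\Tr_{E}[U(\cdot)U^{\dag}]$ contracts the trace norm of every operator $X$, Hermitian or not. Indeed, by \eqref{eq:duality},
\begin{align}
\Vert\mathcal{M}(X)\Vert_{1}&=\max_{V}|\Tr[(V\otimes I_{E})UXU^{\dag}]|\nonumber\\
&\leq\Vert UXU^{\dag}\Vert_{1}=\Vert X\Vert_{1}.
\label{eq:contract}
\end{align}

By \eqref{eq:row} and \eqref{eq:realization}, the row map of $\Theta(\mathcal{N}^{0})$ and $\Theta(\mathcal{N}^{1})$ is $\mathcal{D}\circ\mathcal{L}\circ\mathcal{E}$, where $\mathcal{D}$ leaves $F$ untouched. Whenever $\Vert X_{RC}\Vert_{1}\leq1$,
\begin{equation}
\Vert\mathcal{D}(\mathcal{L}(\mathcal{E}(X)))\Vert_{1}\leq\Vert\mathcal{L}(\mathcal{E}(X))\Vert_{1}\leq\Vert\mathcal{L}\Vert_{\diamond}.
\end{equation}
The first inequality is \eqref{eq:contract}. The second is \eqref{eq:diamond} with reference system $RM$, since $\Vert\mathcal{E}(X)\Vert_{1}\leq1$ by \eqref{eq:contract}. Thus $\Vert\mathcal{D}\circ\mathcal{L}\circ\mathcal{E}\Vert_{\diamond}\leq\Vert\mathcal{L}\Vert_{\diamond}$, which is \eqref{eq:main} by Proposition~\ref{prop:row}.

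\section{Proof of Theorem~\ref{thm:main} without Eq.~\eqref{eq:realization}}
\label{app:axioms}

This optional appendix replaces Appendix~\ref{app:main} for a reader who prefers to start from the axioms for a superchannel. Write $\Gamma^{\mathcal{L}}:=\sum_{j,k}|j\rangle\langle k|_{A}\otimes\mathcal{L}(|j\rangle\langle k|)$ for the Choi operator of a linear map $\mathcal{L}$. Every unit vector on $RA$ has the form $\sum_{j}G|j\rangle\otimes|j\rangle$ with $\Tr[G^{\dag}G]=1$. Using rank-one inputs in \eqref{eq:diamond} and the polar decomposition of $G$ gives \cite[Theorem~6]{Wat12}
\begin{equation}
\Vert\mathcal{L}\Vert_{\diamond}=\max_{\rho,\sigma}\left\Vert\sqrt{\rho}\,\Gamma^{\mathcal{L}}\sqrt{\sigma}\right\Vert_{1},
\label{eq:choi}
\end{equation}
where $\rho$ and $\sigma$ are states of the input system.

The axioms say that $\Theta$ acts on Choi operators by a completely positive map, which we write as $\theta(\cdot)=\Tr_{K}[S(\cdot)S^{\dag}]$ for an operator $S_{AB\to CDK}$. The row map of the processed pair has Choi operator $\theta(\Gamma^{\mathcal{L}})$.

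For a state $\rho_{C}$, put $\Omega_{AB}:=S^{\dag}\rho_{C}S\geq0$. As in \cite[Lemmas~1 and~2]{CDP08}, we have $\Omega=\rho'_{A}\otimes I_{B}$ for some state $\rho'$. To check this, note that $\Tr[\Omega\Gamma]=\Tr[\rho\,\theta(\Gamma)]=1$ whenever $\Gamma$ is the Choi operator of a channel. Take $\Gamma=I_{AB}/|B|+tH$, with $H$ Hermitian, $\Tr_{B}[H]=0$, and $t$ real and small. Varying $t$ shows that $\Omega$ is orthogonal to the kernel of $\Tr_{B}$, so it has the form $\rho'\otimes I_{B}$. Setting $t=0$ gives $\Tr[\rho']=1$.

The polar decomposition now yields $\sqrt{\rho}\,S=T_{\rho}\sqrt{\rho'}$ for a partial isometry $T_{\rho}$. Doing the same for a state $\sigma_{C}$, we obtain
\begin{equation}
\sqrt{\rho}\,\theta(\Gamma^{\mathcal{L}})\sqrt{\sigma}=\Tr_{K}\!\left[T_{\rho}\sqrt{\rho'}\,\Gamma^{\mathcal{L}}\sqrt{\sigma'}\,T_{\sigma}^{\dag}\right].
\end{equation}
Partial traces and multiplication by partial isometries contract the trace norm, so this operator has trace norm at most $\Vert\sqrt{\rho'}\,\Gamma^{\mathcal{L}}\sqrt{\sigma'}\Vert_{1}\leq\Vert\mathcal{L}\Vert_{\diamond}$ (compare the Cauchy--Schwarz inequality of \cite{Joc99}). Maximizing over $\rho$ and $\sigma$ and applying \eqref{eq:choi} and Proposition~\ref{prop:row} gives \eqref{eq:main}.

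\end{document}
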